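# An Inverse-Square Law for the Price of Pessimism in Bilevel Tariff Optimization for Demand Response

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how much profit an electricity retailer loses by preparing for the least favorable, rather than the most favorable, optimal responses of its consumers. Consumers solve continuous knapsack problems, and the tariff is subject to price floors, price caps, and a cap on the average price, with the floors strictly below these limits. The loss is shown to be at most the flexible energy of the consumers times a constant that depends only on the price data and on the periods between which load can be shifted. A polynomial time algorithm turns any optimistic solution into a tariff that meets this bound up to an arbitrarily small error. Unless it is determined by the average price cap, the constant is the largest excess of a floor margin over a cap margin, divided by the *square* of the number of load shifts between the two periods. It is then the exact worst case, provided that inflexible feed-in is allowed or an explicit condition on the average cap holds. For fixed total demands, with feed-in allowed, an exact variational formula covers all price data. For fixed total demands and a uniform floor, the loss per unit of flexible energy is at most $\sigma^2/(4w)$, where $\sigma$ bounds the variation of the wholesale price within a consumer's time window and $w$ is the headroom above the floor. The factor $1/4$ is best possible. Finally, the price data for which the two variants agree on every population are characterized.

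**Keywords:** demand response; bilevel optimization; pessimistic case; price regulation; worst-case analysis

## 1. Introduction

In bilevel models of demand response, a retailer announces a tariff and its consumers schedule their loads against it. When several schedules are optimal for a consumer, the *optimistic* variant credits the retailer with the best of them, and the *pessimistic* variant with the worst. Kis, Kovács and Mészáros [1] compared the two variants in a model with regulated prices. They concluded that a small change of the tariff recovers the optimistic profit in most cases. Their first example, however, has optimistic value $10$ and pessimistic value $-10$.

This leaves a question for whoever sets the price limits. Which limits allow such a gap, and how large can it be if only the time windows of the consumers are known?

The obstacle is easy to describe. To steer an indifferent consumer toward a profitable period, the retailer must lower the price of that period relative to the alternative. This is impossible if the profitable period is at its floor and the alternative is at its cap. The same conflict arises when the two periods are joined by a chain of indifferent consumers, because at least one link of the chain must then be given up. A chain of $K$ links carries $K$ times as much load as one link, and each link accounts for only a $1/K$ share of the difference in margins. This suggests a loss proportional to $1/K^2$ per unit of flexible load. It is shown below that arbitrary populations, with overlapping windows and multi-period loads, obey this law with the same constant.

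**Main results.** All results assume that the floors lie strictly below the caps and the average limit (Assumption 1).

- For every population, the gap is at most $\gamma^\star\Phi$, where $\Phi$ is the flexible energy and $\gamma^\star$ is the least curvature for which a certain *parabolic tariff* is admissible. The proof gives a polynomial time repair algorithm (Theorem 1).
- If the average cap does not determine $\gamma^\star$, then $\gamma^\star$ is given by the inverse-square formula (4), and it is the exact worst case. The extremal population may need an inflexible negative load, but not under an explicit condition on the average cap (Theorem 2).
- For fixed total demands, with negative loads allowed, the worst case is determined for all price data (Theorem 3). Without restrictions on the windows, it equals the least spread of the margins of an admissible tariff, and nonnegative loads suffice (Corollary 2).
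- The gap vanishes for all populations exactly when a suitable pass-through tariff is admissible (Theorem 4).

**Structure of the paper.** Section 2 reviews related work, Section 3 defines the problem, and Section 4 collects the tools for perturbing tariffs. The upper bound is proved in Section 5, and its tightness is studied in Section 6. Section 7 gives a numerical example, and Section 8 concludes.

## 2. Literature Review

Bilevel tariff models for demand response were developed, among others, by Zugno et al. [2] and Kovács [3]. The basic multi-consumer problem is NP-hard [4]. Alves and Antunes [5] computed optimistic and pessimistic solutions of a semivectorial model heuristically. The closest work is [1], whose model is used here. It approaches the pessimistic value through an optimistic problem with slightly tightened upper limits, but it does not bound the difference between the two values. The proofs below are independent of its results.

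General methods for pessimistic problems are given by Loridan and Morgan [6], Wiesemann et al. [7], and Zeng [8]. Equality of the two values is known under genericity, as in the leadership games of von Stengel and Zamir [9], or when regularization makes the responses essentially unique, as in the tariff models of [10,11]. Lefebvre et al. [12] proved calmness of pricing problems under perturbations that do not tighten the upper level. Hsu et al. [13] studied the over-demand caused by indifferent buyers at Walrasian prices. No earlier sharp bound on the gap caused by price limits is known to the present author.

Two ideas are borrowed. The first is that shrinking all margins breaks ties in favor of the seller, a standard device in algorithmic pricing; see, e.g., Chawla et al. [14]. Its direct extension to regulated prices gives a bound of order $1/K$ (Remark 1). The second is cutting a graph at a random distance from a source set, which is familiar from the width–length inequality [15] and from the rounding of cut problems [16]. Here, the arc lengths are reciprocals of margin differences, and an exchange argument carries the estimate from single arcs to knapsack consumers.

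## 3. Problem Definition

Let $[T]=\{1,\dots,T\}$ be the set of periods, and write $x(S)=\sum_{t\in S}x_t$. The wholesale prices are $c\in\mathbb R^T$, and the set of *admissible* tariffs is

$$P=\{q\in\mathbb R^T:\ q^l\le q\le q^u,\ q([T])\le QT\}. \tag{1}$$

**Assumption 1.** *$q^l_t<q^u_t$ for all $t\in[T]$, and $q^l([T])<QT$.*

Consumer $i$ maximizes $(u_i-q)\cdot x$ over the nonempty set

$$X_i=\{x\in\mathbb R^T:\ x_i^l\le x\le x_i^u,\ D_i^l\le x([T])\le D_i^u\}, \tag{2}$$

where, without loss of generality, $x_i^l([T])\le D_i^l\le D_i^u\le x_i^u([T])$. The consumer is *elastic* if $D^l_i<D^u_i$. Loads are *nonnegative* if $x_i^l\ge0$, as in [1]. A negative load represents feed-in settled at the same tariff.

Let $\Omega_i(q)$ be the set of optimal schedules, and let $g=q-c$ be the vector of *margins*. The optimistic and pessimistic profits are

$$F_o(q)=\sum_i\max_{x\in\Omega_i(q)}g\cdot x,\qquad F_p(q)=\sum_i\min_{x\in\Omega_i(q)}g\cdot x .$$

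Their suprema over $P$ are denoted by $V_o$ and $V_p$.

Unused demand is represented by a dummy period $0$ with $q_0=q^l_0=q^u_0=c_0=0$. Put $N=\{0\}\cup[T]$, $g^l=q^l-c$ and $g^u=q^u-c$.

**Definition 1.** *The* window *of consumer $i$ is $W_i=\{t: x^l_{it}<x^u_{it}\}$. A* shift graph *is an undirected graph $G$ on $N$. A finite population of consumers is* compatible *with $G$ if every $W_i$ is a clique of $G$, and $W_i\cup\{0\}$ is a clique whenever $i$ is elastic.*

For instance, if no consumer is elastic and each window lies within $L+1$ consecutive periods, one may isolate node $0$ and join any two periods at most $L$ apart. Distance in $G$ is denoted by $\operatorname{dist}$.

**Definition 2.** *The* flexible energy *of a population is $\Phi=\sum_i\Phi_i$, where $\Phi_i=\kappa_i+D_i^u-D_i^l$ and*

$$\kappa_i=\max\{\tfrac12\|x-y\|_1:\ x,y\in X_i,\ x([T])=y([T])\}.$$

*The* price of pessimism *$\Gamma$ is the least nonnegative number such that $V_o-V_p\le\Gamma\Phi$ for every compatible population. The same quantity for populations with nonnegative loads is $\Gamma^+$.*

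Thus $\Phi_i$ is the energy that can be shifted plus the energy that can be curtailed, and inflexible load does not count. Clearly, $\Gamma^+\le\Gamma$.

**Definition 3.** *For $\gamma\ge0$, the* parabolic tariff *$r(\gamma)$ is given by*

$$r_t(\gamma)=c_t+\max_b\{g^l_b-\gamma\operatorname{dist}(b,t)^2\},\qquad t\in N, \tag{3}$$

*where $b$ ranges over the component of $t$ in $G$. Let $\gamma_0$ be the least $\gamma\ge 0$ with $r_t(\gamma)\le q^u_t$ for all $t\in N$. Let $\gamma_1$ be the least $\gamma\ge0$ with $\sum_{t\in[T]}r_t(\gamma)\le QT$. Put $\gamma^\star=\max\{\gamma_0,\gamma_1\}$.*

The tariff $r(\gamma)$ is continuous and nonincreasing in $\gamma$. It is at least $q^l$, and equals $q^l$ for large $\gamma$. Hence, these numbers exist, $r(\gamma^\star)\in P$, and $r_0(\gamma^\star)=0$. Moreover, $\gamma^\star$ can be found by linear programming, and

$$\gamma_0=\max\Big\{0,\ \max_{a\ne b}\frac{g^l_b-g^u_a}{\operatorname{dist}(a,b)^2}\Big\}, \tag{4}$$

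where $a,b\in N$ lie in a common component.

**Example 1.** *The first example of [1] has $c=(10,50)$, floors $20$, caps $40$, $Q=30$, and one unit of load that can be placed in either period. Here $g^l_1=10$, $g^u_2=-10$ and $r(20)=(20,40)\in P$, so $\gamma^\star=20$. By Theorem 1 below, the gap of $20$ in that example is the largest possible.*

**Example 2.** *Let $T=1$, $c=0$, $1\le q\le2$ and $Q=2$. One elastic consumer with utility $1$ buys any amount in $[0,1]$. Then $V_o=1$, $V_p=0$ and $\gamma^\star=\Phi=1$. Slightly tightening the upper limits leaves $V_o$ unchanged. Thus, for elastic consumers, the reduction of [1] would also have to tighten the floors.*

## 4. Preliminaries

### 4.1. Knapsack Sets

A nonempty set of the form (2) is called a *knapsack set*. Its faces, in particular $\Omega_i(q)$, are knapsack sets with tighter bounds. Three elementary facts are used.

- **(K1)** A point maximizes $f\cdot x$ over a knapsack set if and only if it cannot be improved by moving load between two periods, or by adding or removing load in one period. Hence, the set of maximizers depends only on the weak order of $0,f_1,\dots,f_T$.
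- **(K2)** Over any polytope, for all small $\varepsilon>0$, the maximizers of $f+\varepsilon f'$ are the maximizers of $f'$ among the maximizers of $f$.
- **(K3)** For any $S\subseteq[T]$, a knapsack set has a point that both maximizes $x(S)$ and minimizes $x([T]\setminus S)$. It is obtained from the lower bounds by filling $S$ as far as possible, and then adding only as much load outside $S$ as is required.

### 4.2. Perturbing a Tariff

**Definition 4.** *A set $S\subseteq[T]$ is a* discount set *at $q\in P$ if it contains every period with $q_t=q^u_t$, contains no period with $q_t=q^l_t$, and is nonempty whenever $q([T])=QT$.*

Let $R=[T]\setminus S$. Let $\Omega_i(q,S)$ consist of the points that both maximize $x(S)$ and minimize $x(R)$ over $\Omega_i(q)$. Put

$$h_i(q,S)=\max\{g\cdot x:\ x\in\Omega_i(q,S)\},\qquad H(q,S)=\sum_i h_i(q,S).$$

**Lemma 1.** *If $S$ is a discount set at $q\in P$, then $V_p\ge H(q,S)$. For rational data and any $\epsilon>0$, a tariff $\tilde q\in P$ with $F_p(\tilde q)\ge H(q,S)-\epsilon$ can be computed in polynomial time.*

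**Proof.** Let $\eta=1/(4+4\|g\|_\infty)$, and define

$$d=-2T\,\mathbf 1_S+\mathbf 1_R-\eta g .$$

Then $d$ is negative on $S$ and positive on $R$, $\|d\|_\infty\le2T+1$, and $d([T])<0$ if $S\ne\emptyset$. Let $\delta$ be the least positive number among the slacks of the constraints (1) at $q$ and, for every $i$, the differences between any two of $0,u_{i1}-q_1,\dots,u_{iT}-q_T$. For $0<\varepsilon<\delta/(4T+2)$, the tariff $\tilde q=q+\varepsilon d$ is admissible by Definition 4.

The weak order of $0$ and the entries of $u_i-\tilde q$ is the same for all such $\varepsilon$. By (K1) and (K2), $\Omega_i(\tilde q)$ is the set of maximizers of $-d\cdot x$ over $\Omega_i(q)$.

Likewise, replacing $\eta$ by a smaller positive number does not change the weak order of $0$ and the entries of $-d$. Hence, $\Omega_i(\tilde q)$ is the set of maximizers of $g\cdot x$ among the maximizers of $2Tx(S)-x(R)$ over $\Omega_i(q)$. By (K3), the latter form the set $\Omega_i(q,S)$.

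Thus every $x\in\Omega_i(\tilde q)$ yields the profit $h_i(q,S)+\varepsilon\,d\cdot x$. Since $X_i$ is bounded, both claims follow by taking $\varepsilon$ small. □

## 5. The Upper Bound

### 5.1. An Exchange Lemma

The discount set will be a random level set of a potential. The next lemma shows that it suffices to control this potential on single edges of $G$.

**Lemma 2.** *Let $q\in P$, $\gamma\ge0$ and $\phi\in[0,1]^T$ satisfy*

$$(g_s-g_t)(\phi_t-\phi_s)\le\gamma\qquad\text{for all adjacent } s,t\in[T], \tag{5}$$

$$g_t(1-\phi_t)\le\gamma\ \text{ and }\ -g_t\phi_t\le\gamma\qquad\text{for all } t \text{ adjacent to } 0. \tag{6}$$

*Put $S_\theta=\{t:\phi_t>\theta\}$. Then every compatible consumer $i$ and every $x^\star\in\Omega_i(q)$ satisfy*

$$\int_0^1\big(g\cdot x^\star-h_i(q,S_\theta)\big)\,d\theta\le\gamma\,\Phi_i .$$

**Proof.** Write $\Omega_i(q)=\{x:\underline x\le x\le\bar x,\ k^l\le(x-\underline x)([T])\le k^u\}$. Here $0\le k^l\le k^u\le n$, where $n=(\bar x-\underline x)([T])$, and $k^u-k^l\le D_i^u-D_i^l$.

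Divide $[0,n)$ into consecutive intervals $I_t$ of length $\bar x_t-\underline x_t$, in nonincreasing order of $\phi_t$. For $z\in I_t$, write $g(z)=g_t$ and $\phi(z)=\phi_t$. Only periods of $W_i$ have nonempty intervals. A finite union of intervals $Z$ with length $|Z|\in[k^l,k^u]$ represents the response $x_t=\underline x_t+|Z\cap I_t|$, and then $g\cdot x=g\cdot\underline x+\int_Zg$.

Represent $x^\star$ by a set $Z^\star$ that meets each $I_t$ in an initial segment, and let $k=|Z^\star|$. The set $[0,k)$ represents a response $y$ with the same total as $x^\star$, and

$$|Z^\star\setminus[0,k)|=|[0,k)\setminus Z^\star|=\tfrac12\|x^\star-y\|_1\le\kappa_i .$$

Let $\pi$ be a piecewise translation of $[0,n)$ that is its own inverse, exchanges these two sets, and fixes all other points. Then $Z^\star=\pi([0,k))$. Moreover, $\pi(z)\ge z$ for $z<k$, and $\pi(z)\le z$ for $z\ge k$.

The periods of $S_\theta$ occupy an initial segment $[0,n_\theta)$. Let $k_\theta$ be the point of $[k^l,k^u]$ nearest to $n_\theta$. Define $\pi_\theta(z)=\pi(z)$ if $z$ and $\pi(z)$ are both inside or both outside $[0,n_\theta)$, and $\pi_\theta(z)=z$ otherwise. This map is a bijection that preserves lengths and the set $[0,n_\theta)$.

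Consequently, $\pi_\theta([0,k_\theta))$ has length $\min\{n_\theta,k^u\}$ inside $[0,n_\theta)$, and length $\max\{0,k^l-n_\theta\}$ outside it. These are the largest and the least possible values, respectively, so the set represents a point of $\Omega_i(q,S_\theta)$. It follows that

$$g\cdot x^\star-h_i(q,S_\theta)\le\int_0^k\big(g(\pi(z))-g(\pi_\theta(z))\big)\,dz+\int_{k_\theta}^kg(\pi_\theta(z))\,dz, \tag{7}$$

where the last integral is oriented. Now integrate over $\theta$, for each $z$ separately.

In the first term, only points with $\pi(z)>z$ contribute. Such a point contributes $g(\pi(z))-g(z)$ when $\phi(\pi(z))\le\theta<\phi(z)$, and zero otherwise. By (5), its mean contribution is at most $\gamma$. Hence, the first term has mean at most $\gamma\kappa_i$.

The second term vanishes unless $i$ is elastic, in which case (6) holds throughout $W_i$. There are two cases.

- A point $z\in[k,k^u)$ contributes exactly when $z<n_\theta$, that is, when $\theta<\phi(z)$. Then $\pi(z)\le z$ gives $\pi_\theta(z)=\pi(z)$. The mean contribution is $-g(\pi(z))\phi(z)$. It is at most $\gamma$ by (6), since $0\le\phi(z)\le\phi(\pi(z))$.
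- A point $z\in[k^l,k)$ contributes exactly when $z\ge n_\theta$, that is, when $\theta\ge\phi(z)$. Then $\pi(z)\ge z$ gives $\pi_\theta(z)=\pi(z)$. The mean contribution is $g(\pi(z))(1-\phi(z))$. It is at most $\gamma$ by (6), since $0\le1-\phi(z)\le1-\phi(\pi(z))$.

Thus, the second term has mean at most $\gamma(k^u-k^l)\le\gamma(D^u_i-D^l_i)$. □

### 5.2. The Bound and the Repair Algorithm

Fix $q\in P$. For adjacent $s,t\in N$ with $g_s>g_t$, introduce an arc $s\to t$ of length $1/(g_s-g_t)$. The resulting digraph is acyclic. Let $B=\{t\in N:q_t=q^l_t\}$, which contains $0$.

For $A\subseteq[T]\setminus B$, let $\lambda$ be the least length of a directed path with at least one arc from $B$ to $A\cup\{0\}$. Put $\alpha(q,A)=1/\lambda$, or $\alpha(q,A)=0$ if there is no such path.

**Proposition 1.** *If $A$ is a discount set at $q$, then every compatible population has a discount set $S$ at $q$ with $H(q,S)\ge F_o(q)-\alpha(q,A)\Phi$.*

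**Proof.** Write $\alpha=\alpha(q,A)$, and let $\ell_t$ be the directed distance from $B$ to $t$. Define

$$\phi_t=\min\{1,\alpha\ell_t\}\ \text{ if }\ell_t<\infty,\qquad\phi_t=1\ \text{ otherwise}. \tag{8}$$

Then $\phi=0$ on $B$ and $\phi=1$ on $A$. Hence, $S_\theta$ is a discount set for every $\theta\in(0,1)$.

For an arc $s\to t$, the triangle inequality gives $\phi_t-\phi_s\le\alpha/(g_s-g_t)$. Since (5) is symmetric in $s$ and $t$, it holds with $\gamma=\alpha$.

Next, let $t$ be adjacent to $0$. If $g_t<0$, the arc $0\to t$ gives $-g_t\phi_t\le\alpha$. If $g_t>0$ and $\ell_t<\infty$, the arc $t\to0$ gives $\lambda\le\ell_t+1/g_t$, whence $g_t(1-\phi_t)\le\alpha$. The other instances of (6) have nonpositive left-hand sides.

Apply Lemma 2 to the optimistic responses and sum over the consumers. The mean of $H(q,S_\theta)$ is at least $F_o(q)-\alpha\Phi$, so some $S_\theta$ is as required. □

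**Algorithm 1.** SAFE TARIFF (input: $q\in P$ and $\epsilon>0$)

1. Let $A=\{t\in[T]:q_t=q^u_t\}$. If $A=\emptyset$ and $q([T])=QT$, replace it by $\{a\}$, where $q_a>q^l_a$ and $q_a\ge r_a(\gamma^\star)$.
2. Compute $\phi$ from (8).
3. Among the at most $T+1$ distinct sets $S_\theta$, $0<\theta<1$, choose one that maximizes $H(q,S_\theta)$.
4. Output the tariff $\tilde q$ of Lemma 1 for this set.

**Theorem 1.** *Every compatible population satisfies*

$$V_o-V_p\le\gamma^\star\Phi .$$

*For rational data and any $q\in P$, Algorithm 1 finds in polynomial time a tariff $\tilde q\in P$ with $F_p(\tilde q)\ge F_o(q)-\gamma^\star\Phi-\epsilon$.*

**Proof.** First, the period $a$ in Step 1 exists. Indeed, if $q([T])=QT$, then the entries of $q-r(\gamma^\star)$ have a nonnegative sum. They are nonpositive at the periods where $q$ is at its floor, and by Assumption 1 there are other periods. One of these must have a nonnegative entry.

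Thus, $A$ is a discount set, and every $a\in A\cup\{0\}$ satisfies $q_a\ge r_a(\gamma^\star)$. Consider a directed path with $k\ge1$ arcs from $b\in B$ to such a node $a$. By (3),

$$0<g_b-g_a\le\gamma^\star\operatorname{dist}(b,a)^2\le\gamma^\star k^2 .$$

The margin differences along the path are positive and sum to $g_b-g_a$. By the Cauchy–Schwarz inequality, their reciprocals sum to at least $k^2/(g_b-g_a)\ge1/\gamma^\star$. Hence, $\alpha(q,A)\le\gamma^\star$.

Proposition 1 and Lemma 1 give the guarantee for $\tilde q$, and taking the supremum over $q$ gives the first claim. The algorithm needs only shortest path computations and polynomially many linear programs. □

**Corollary 1.** *Suppose that no consumer is elastic, and that $|g^l_s-g^l_t|\le\sigma$ whenever $s$ and $t$ lie in a common window. Let*

$$w=\min\Big\{\min_{t\in[T]}(q^u_t-q^l_t),\ Q-\tfrac1Tq^l([T])\Big\}.$$

*Then $V_o-V_p\le\sigma^2\Phi/(4w)$.*

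**Proof.** Let $G$ join the periods that share a window. For $\gamma>0$ and $t\in[T]$,

$$r_t(\gamma)-q^l_t\le\max_{k\ge0}(\sigma k-\gamma k^2)\le\frac{\sigma^2}{4\gamma}.$$

This is at most $w$ whenever $\gamma\ge\sigma^2/(4w)$. Hence, $\gamma^\star\le\sigma^2/(4w)$. □

For a uniform floor, $\sigma$ is simply a bound on the variation of the wholesale price within a window.

**Remark 1.** The standard way to break ties is to move $q$ slightly toward a fixed tariff $r\in P$. If $x$ and $x'$ are responses before and after the move, adding their optimality inequalities gives $g\cdot(x-x')\le(r-c)\cdot(x-x')$. For fixed demands, this bounds the loss per unit of flexible energy by the largest difference of $r-c$ across an edge of $G$. For every $r$, that bound is at least $(g^l_b-g^u_a)/\operatorname{dist}(a,b)$, whereas (4) has the squared distance.

### 5.3. Consumers with Storage

**Proposition 2.** *Theorem 1 remains valid if consumers with $D^l_i=D^u_i$ also have lower and upper bounds on the cumulative loads $x([\tau])$, $\tau\in[T]$. This covers lossless batteries with a prescribed final charge.*

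**Proof.** Let $x,y$ be feasible for such a consumer. Match the positive and the negative parts of $y-x$ in chronological order. This writes $y-x$ as a sum of transfers between periods of $W_i$, of total amount $\frac12\|y-x\|_1$.

Applying any subfamily of the transfers to $x$ keeps every coordinate and every cumulative load between its values at $x$ and $y$, so the result is feasible. If $x$ and $y$ lie in a face, so does the result, because its average with the result of the complementary subfamily is $(x+y)/2$. Therefore, (K1) holds on every face. Since the total is fixed, (K3) holds as well, and Lemma 1 is unchanged.

For Lemma 2, let $y$ maximize $\phi\cdot x$ over $\Omega_i(q)$. Then $y$ maximizes each $x(S_\theta)$, since otherwise a transfer into $S_\theta$ would improve it. Decompose $y-x^\star$, and apply to $x^\star$ only the transfers that enter $S_\theta$ from outside. The result has at least the load $y(S_\theta)$ in $S_\theta$, so it lies in $\Omega_i(q,S_\theta)$.

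A transfer from $s$ to $t$ is applied exactly when $\phi_s\le\theta<\phi_t$. By (5), its mean cost per unit is at most $\gamma$. This proves Lemma 2 for these consumers, and the rest of the argument is unchanged. □

## 6. Tightness of the Bound

### 6.1. Test Populations

Fix $\hat q\in P$ with margins $\hat g$. Let $E$ be a clique of $G$ that is either an edge or a set of at least two periods of $[T]$, and let $v>0$. The *test consumer* $C(E,v)$ has utility $\hat q$, load bounds $[0,v]$ on $E\setminus\{0\}$, and zero load elsewhere. Its total demand is $v$ if $0\notin E$, and lies in $[0,v]$ otherwise. It is compatible with $G$, and its flexible energy is $v$.

At a tariff $q=\hat q+d$, where $d_0=0$, this consumer may place its whole load at any node $t\in E$ that minimizes $d_t$. Put $\hat g_E=\max_{s\in E}\hat g_s$. The *shortfall* of the consumer at $q$ is the largest value of $v(\hat g_E-\hat g_t)$ over these minimizers $t$.

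**Lemma 3.** *Suppose that a finite family of test consumers has total shortfall at least $\Lambda$ at every $q\in P$. Then adding one inflexible load gives a population with $V_o-V_p\ge\Lambda$. If $\hat q([T])=QT$, this load can be chosen nonnegative.*

**Proof.** For each test consumer, choose $e\in E$ with $\hat g_e=\hat g_E$, and let $\hat x\in\mathbb R^T$ be the total load of these choices. Add the inflexible load $y=\mu\mathbf 1-\hat x$. At $\hat q$, these choices are optimistic responses.

At $q=\hat q+d$, every minimizer $t$ satisfies $d_t\le d_e$. Hence,

$$F_p(q)\le F_o(\hat q)-\Lambda+d\cdot(\hat x+y)=F_o(\hat q)-\Lambda+\mu\,d([T]).$$

Taking $\mu=0$ proves the first claim. If $\hat q([T])=QT$, then $d([T])\le0$, so one may take $\mu=\max_t\hat x_t$. □

### 6.2. The Inverse-Square Law

Suppose $0<\gamma_0=\gamma^\star$. A *critical path* is a shortest path $\Pi=(t_0,\dots,t_K)$ in $G$ from $b=t_0$ to $a=t_K$, where the pair $a,b$ attains the maximum in (4). Associate with it the tariff $\hat q$ that is at its floor outside $\Pi$ and has margins

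$$\hat g_{t_j}=g^l_b-jK\gamma_0,\qquad j=0,\dots,K. \tag{9}$$

Then $\hat q_b=q^l_b$ and $\hat q_a=q^u_a$. By (4),

$$g^l_{t_j}\le g^u_a+\gamma_0(K-j)^2\le\hat g_{t_j}\le g^l_b-\gamma_0j^2 .$$

Thus, $q^l\le\hat q\le r(\gamma_0)$ on $N$. It follows that $\hat q\in P$ and $\hat q_0=0$.

**Theorem 2.** *If $\gamma_1\le\gamma_0$, then $\Gamma=\gamma_0$. Moreover, $\Gamma^+=\gamma_0$ if $\gamma_0=0$, or if some critical path has $K=1$ or satisfies*

$$\sum_{t\in\Pi}\hat q_t+\sum_{t\in[T]\setminus\Pi}q^u_t\ge QT. \tag{10}$$

**Proof.** By Theorem 1, only the lower bounds for $\gamma_0>0$ need proof. Take the consumers $C(\{t_{j-1},t_j\},1)$ for $j=1,\dots,K$, so that $\Phi=K$.

Every $q=\hat q+d\in P$ satisfies $d_b\ge0\ge d_a$. Hence, $d_{t_j}\le d_{t_{j-1}}$ for some $j$, and consumer $j$ has shortfall $K\gamma_0$. Lemma 3 gives $V_o-V_p\ge\gamma_0\Phi$.

Under (10), first raise the prices outside $\Pi$ until $\hat q([T])=QT$. The argument is unchanged, and the inflexible load is now nonnegative.

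If $K=1$, no inflexible load is needed. The single consumer may choose $a$ at every admissible tariff, so $V_p\le g^u_a$, while $V_o\ge g^l_b$. □

**Example 3** (Sharpness of Corollary 1)**.** *Let $K\ge1$, $T=K+2$, $q^l=0$ and $Q=K$. For $t\le K+1$, let $c_t=2(t-1)$ and $q^u_t=K$. Let $c_T=0$ and $q^u_T=KT$. The graph $G$ is the path $1,\dots,K+1$, with the other nodes isolated.*

*Then $\sigma=2$ and $w=K$, so $\gamma^\star\le1/K$ by the proof of Corollary 1. The pair $b=1$, $a=K+1$ gives $\gamma_0\ge1/K$, and (10) holds. Hence, $\Gamma^+=1/K=\sigma^2/(4w)$.*

### 6.3. The Average Price Cap

Let $P^{=}$ be the set of admissible tariffs with $q([T])=QT$. For $q\in P^=$, the set $U(q)=\{t\in[T]:q_t>q^l_t\}$ is nonempty by Assumption 1.

**Observation 1.** *If $\hat q\in P^=$ and $\hat q+d\in P$, then the minimum of $d$ over $N$ is attained in $U(\hat q)$.*

Indeed, $d\ge0$ outside $U(\hat q)$, while $d([T])\le0$.

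**Proposition 3.** *If $\gamma_1>\gamma_0$, then $\Gamma^+\ge\gamma^\star/T$.*

**Proof.** By the minimality of $\gamma_1>0$, the tariff $\hat q=r(\gamma^\star)$ lies in $P^=$. For $t\in U(\hat q)$, the maximum in (3) is attained at a node $b$ at some distance $k\ge1$. Let $s(t)$ be a neighbor of $t$ at distance $k-1$ from $b$. Then

$$\hat g_{s(t)}\ge g^l_b-\gamma^\star(k-1)^2\ge\hat g_t+\gamma^\star .$$

Take the consumers $C(\{s(t),t\},1)$ for $t\in U(\hat q)$, so that $\Phi\le T$. By Observation 1, at every admissible tariff one of them has shortfall at least $\gamma^\star$. Lemma 3 completes the proof. □

For fixed total demands, the exact value can be given. Write $\alpha(q)=\alpha(q,\{t\in[T]:q_t=q^u_t\})$. For $q\in P^=$, define

$$\beta(q)=\max_v\ \min_{t\in U(q)}\ \sum_{E\ni t}v_E\,(g_E-g_t),$$

where $g_E=\max_{s\in E}g_s$, and $v$ ranges over the probability distributions on the nonempty cliques $E\subseteq[T]$.

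**Theorem 3.** *If node $0$ is isolated in $G$, then*

$$\Gamma=\max\Big\{\sup_{q\in P}\alpha(q),\ \sup_{q\in P^=}\beta(q)\Big\},$$

*where an empty supremum is $0$. Moreover, $\Gamma^+\ge\beta(q)$ for every $q\in P^=$.*

**Proof.** For the upper bound, fix a compatible population and $q\in P$. If the periods at their caps form a discount set, then $V_p\ge F_o(q)-\alpha(q)\Phi$ by Proposition 1 and Lemma 1.

Otherwise, $q\in P^=$ and no period is at its cap. Then $\{t\}$ is a discount set for every $t\in U(q)$. No consumer is elastic, so consumers with $t\notin W_i$ lose nothing under this set.

If $t\in W_i$, start from an optimistic response and move as much load into $t$ as $\Omega_i(q)$ allows. At most $\kappa_i=\Phi_i$ units move, and each loses at most $g_{W_i}-g_t$. Hence,

$$F_o(q)-V_p\le\min_{t\in U(q)}\sum_{i:\,t\in W_i}\Phi_i\,(g_{W_i}-g_t)\le\beta(q)\Phi .$$

For $\Phi>0$, the last step uses the distribution $v_E=\sum_{i:W_i=E}\Phi_i/\Phi$. For $\Phi=0$, it is trivial. Taking the supremum over $q$ proves the upper bound.

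For the lower bound, first let $\alpha(\hat q)>0$. Take a directed path $t_0,\dots,t_k$ of length $1/\alpha(\hat q)$ from a period at its floor to a period at its cap. Use the consumers $C(\{t_{j-1},t_j\},v_j)$, where $v_j=1/(\hat g_{t_{j-1}}-\hat g_{t_j})$. Then $\Phi=1/\alpha(\hat q)$. As in Theorem 2, at every admissible tariff some $j$ has $d_{t_j}\le d_{t_{j-1}}$, and that consumer has shortfall $1$. By Lemma 3, $\Gamma\ge\alpha(\hat q)$.

Finally, let $\hat q\in P^=$, and let $v$ attain $\beta(\hat q)$. Use the consumers $C(E,v_E)$ with $|E|\ge2$ and $v_E>0$, so that $\Phi\le1$. By Observation 1, at every admissible tariff there is a period $t\in U(\hat q)$ that may be chosen by all consumers with $t\in E$. The total shortfall is thus at least $\beta(\hat q)$, and Lemma 3 gives $\Gamma^+\ge\beta(\hat q)$. □

**Corollary 2.** *If total demands are fixed and windows are unrestricted, that is, $G$ is complete on $[T]$ and node $0$ is isolated, then*

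$$\Gamma^+=\Gamma=\gamma^\star=\min_{q\in P}\Big(\max_{t\in[T]}(q_t-c_t)-\min_{t\in[T]}(q_t-c_t)\Big).$$

**Proof.** Let $\mu=\max_{t\in[T]}g^l_t$. The margins of $r(\gamma)$ are $\max\{g^l_t,\mu-\gamma\}$, so their spread is at most $\gamma$. Conversely, an admissible tariff with spread $\gamma$ is at least $r(\gamma)$, whence $\gamma\ge\gamma^\star$. This proves the last equality.

If $\gamma_1\le\gamma_0$, apply Theorem 2, noting that every critical path has $K=1$. Otherwise, $q=r(\gamma^\star)\in P^=$, and all periods of $U(q)$ have margin $\mu-\gamma^\star$. The clique $E=[T]$ gives $\beta(q)\ge\gamma^\star$, and Theorems 1 and 3 finish the proof. □

### 6.4. When Pessimism Is Free

**Theorem 4.** *For any shift graph $G$, the following are equivalent:*

- *(a) $V_o=V_p$ for every compatible population with nonnegative loads;*
- *(b) $\gamma^\star=0$;*
- *(c) some admissible tariff has a constant margin on each component of $G$, and margin zero on the component of node $0$.*

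**Proof.** On each component, the margin of $r(0)$ is the largest floor margin of that component. Hence, (b) implies (c). Any tariff as in (c) is at least $r(0)$ on $N$, so (c) implies (b). By Theorem 1, (b) implies (a).

It remains to show that (a) fails if $\gamma^\star>0$. For $\gamma_1>\gamma_0$, this follows from Proposition 3. Otherwise, take a critical path and the tariff (9). Put $\rho=\max_t(q^u_t-q^l_t)$, and use only the consumers $C(\{t_{j-1},t_j\},v_j)$, where

$$v_j=\frac{1}{K\gamma_0}\Big(1+\rho\sum_{i<j}v_i\Big),\qquad j=1,\dots,K .$$

For $q=\hat q+d\in P$, let $j$ be the largest index with $d_{t_j}\le d_{t_{j-1}}$. Then $d_{t_j}<\dots<d_{t_K}\le0$. Compare the pessimistic profits at $q$ with the optimistic profits at $\hat q$.

- The profit from each consumer $i>j$ does not increase.
- The profit from consumer $j$ decreases by at least $v_jK\gamma_0$.
- The profit from each consumer $i<j$ increases by at most $\rho v_i$.

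Hence, $F_p(q)\le F_o(\hat q)-1$ for every $q\in P$. □

## 7. Numerical Example

Consider $T=24$ hours with wholesale prices $c_t=(t-1)/2$, floors $2$, caps $6$ and $Q=5.25$, all in ct/kWh. Total demands are fixed, and each window lies within $L+1$ consecutive hours. Two periods $k$ hours apart are at distance $\lceil k/L\rceil$. The floor margin of the earlier one exceeds the cap margin of the later one by $k/2-4$.

The ratio $(k/2-4)/k^2$ is largest at $k=16$. Therefore, $\gamma_0=L^2/64$ for $L\in\{2,4,8,16\}$. In these cases,

$$\sum_{t=1}^{24}(r_t(\gamma_0)-2)\le\sum_{t=1}^{24}\ \max_{0\le k<t}\Big(\frac k2-\frac{k^2}{64}\Big)=72.625<24(Q-2),$$

so $\gamma_1\le\gamma_0$. On the critical path $1,1+L,\dots,17$, the prices (9) rise linearly from $2$ to $6$. The left-hand side of (10) is $144-2(K+1)\ge126=QT$, so Theorem 2 applies with nonnegative loads. For $L=23$, Corollary 2 applies. Table 1 shows the results.

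**Table 1.** Loss per unit of flexible energy (ct/kWh).

| Window length $L+1$ (hours) | Exact worst case $\Gamma^+=\Gamma$ | The bound of Remark 1 is at least |
|---|---|---|
| 24 | 7.5 | 7.5 |
| 17 | 4 | 4 |
| 9 | 1 | 2.5 |
| 5 | 0.25 | 1.25 |
| 3 | 0.0625 | 7/11 ≈ 0.64 |

In the case study of [1], the wholesale prices lie between $2.771$ and $5.047$, the floors are $2$, the caps are $6$, and $Q=4$. The tariff $c-0.771\cdot\mathbf 1$ is admissible whenever the mean wholesale price is at most $4.771$. In that case, Theorem 4 shows that the agreement of the two variants reported there holds for every population with fixed total demands.

## 8. Conclusions and Managerial Implications

The gap between the optimistic and the pessimistic profit was bounded in terms of the price data and the shift graph alone. The bound is exact in the cases of Theorem 2 and Corollary 2. When the average cap determines $\gamma^\star$, the bound is in general proved tight only within a factor $T$. Theorem 3 then gives the exact value for fixed demands, with feed-in allowed, although not in closed form. All lower bounds are worst-case statements that rely on exact ties, and a particular population may have a smaller gap or none.

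### 8.1. Managerial Implications

Whether an optimistic profit estimate is attainable can be checked without knowing the utilities of the consumers. With fixed total demands, it is always attainable up to an arbitrarily small error if the rules permit a constant markup on the wholesale price. Otherwise, Theorem 1 gives an allowance per unit of flexible energy, and Algorithm 1 supplies a corresponding tariff. The allowance of Corollary 1 is quadratic in the price variation within a window. It does not depend on the length of the horizon or on the overall range of wholesale prices.

### 8.2. Directions for Future Research

It remains open whether the formula of Theorem 3 can be evaluated in polynomial time, and what replaces it for elastic consumers. The exact value of $\Gamma^+$ outside the cases settled above is also unknown. Lossy storage and non-interruptible loads are not covered by the exchange arguments of Section 5, and they may follow a different law.
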